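\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\lab}{\operatorname{lab}}
\newcommand{\link}{\operatorname{link}}
\newcommand{\trans}{\intercal}

\title{On the Symmetry and Noise Tolerance of\\ Binary Evidence in Lifted Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifted inference can condition on binary evidence of bounded Boolean rank, and also on evidence without any symmetry, such as a path. Real data is at best close to these tractable forms, and replacing it by a tractable approximation can reverse the answer to a query. We ask which evidence stays tractable when the approximation error is kept in the model, as pairwise \emph{noise} on a unary predicate. For every class of evidence that is closed under deleting objects, we determine the exact amount of noise that two-variable models with counting quantifiers can tolerate. It equals the \emph{symmetry exponent} $\alpha$ of the class, the largest number such that all evidence on $n$ objects has at least $(n!)^{\alpha-o(1)}$ automorphisms. Up to noise of spectral width $\alpha$, posterior marginals have a fully polynomial randomized approximation scheme. Beyond $\alpha$ they have none, unless $\mathrm{NP}=\mathrm{RP}$. The exponent is $1$ precisely for bounded Boolean rank (ignoring the diagonal), and it is $0$ for forests, linear orders and equivalence relations.
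\end{abstract}

\section{Introduction}

A statistical relational model treats all objects alike until evidence tells them apart. Lifted inference turns this interchangeability into algorithms that are polynomial in the number of objects. Such algorithms exist for all two-variable models~\citep{vdb11}, even with counting quantifiers~\citep{kuzelka21}. They extend to evidence on unary predicates~\citep{bui12,vdbdavis12}, whereas evidence on a binary predicate makes inference \#P-hard~\citep{vdbdavis12}.

\citet{vdbdarwiche13} showed that binary evidence of bounded \emph{Boolean rank} reduces to unary evidence. They proposed to deal with all other evidence by \emph{over-symmetric approximation}, which substitutes a nearby matrix of low rank. The substitution comes without an error bound. Its bias can be removed by a Metropolis--Hastings correction~\citep{vdbniepert15}, but that correction comes without a bound on the running time. Meanwhile, exact inference has moved beyond symmetry altogether. It now handles linear orders~\citep{toth23} and evidence of bounded treewidth~\citep{kula25}, which may have no nontrivial automorphism at all. This leaves two questions open. When can an approximation of the evidence be corrected efficiently? And does the approximation have to be symmetric, or would any tractable evidence serve equally well?

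Our \emph{first main contribution} answers both questions with a single threshold. We express the approximation error as a quadratic form in the atoms of a unary predicate, and measure it by the width of its spectrum. For every hereditary class of evidence, we prove that
\[
\text{largest tolerable noise}\;=\;\liminf_{n\to\infty}\;\min_{e}\;\frac{\ln|\Aut(e)|}{\ln n!},
\]
where $e$ ranges over the members of the class with $n$ objects. Symmetry is known to be sufficient for tractability~\citep{niepert14}. In the presence of noise it is also necessary, and the amount of symmetry fixes the amount of noise. For instance, inference on forests can become NP-hard when each object receives one additional link of arbitrarily small weight.

Our \emph{second main contribution} is the algorithm that attains the threshold. It turns a low-rank Boolean matrix factorization into estimates of the \emph{true} posterior, to any relative error. The factorization may get a linear number of literals wrong, provided that their weights are small. There is no restriction on the low-rank part of the model, which may have hard constraints and phase transitions.

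The closest earlier results concern Ising models, which in our terms consist of noise alone. These are tractable at width below $1$~\citep{bb19,ekz22}, and NP-hard to approximate at width above $1$~\citep{gkk24}. \citet{klr22} allow a few outlying eigenvalues, at a cost that is exponential in the magnitude of the negative ones. This excludes even simple lifted models, whose negative eigenvalues can be of order $n$. Models with fixed or confined total magnetization are studied in~\citep{bbd24,akv24}. Our algorithm combines the Gaussian fields of \citet{bb19} with a permanent inequality, in the style of \citet{gurvits15}. Our classification of evidence rests on ideas from the enumeration of hereditary classes~\citep{bbw00,bbw05,lt22}.

\section{Encoding Evidence Errors as Noise}\label{s:noise}

We first fix the inference task, and then show how the error of an evidence approximation enters it.

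\subsection{Background}

A \emph{model} $\Delta$ is a constant-free sentence of $\mathrm{C}^2$, the two-variable fragment of first-order logic with counting quantifiers such as $\exists^{=1}$. Its predicates have arity at most two, and each has a nonnegative rational weight for its true atoms and one for its false atoms. The weight of a possible world is the product of the weights of its literals if it satisfies the sentence, and zero otherwise. Markov logic networks (MLNs) with two variables per formula are a special case. The model is fixed, while the number of objects $n$ grows.

A fixed nonempty set of binary predicates is observed. \emph{Binary evidence} $e$ assigns a truth value to all of their ground atoms, and so consists of one Boolean matrix per predicate. The \emph{Boolean rank} of a matrix $\mathbf P$ is the least $\rho$ such that $\mathbf P=\mathbf Q\mathbf R^\trans$ in Boolean algebra, for matrices $\mathbf Q,\mathbf R$ with $\rho$ columns. \emph{Unary evidence} $u$ is any consistent set of ground unary literals.

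An \emph{FPRAS} is a randomized algorithm that is correct within a factor $1\pm\varepsilon$ with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$. Repetition makes the failure probability exponentially small.

\subsection{Noisy Evidence}

We distinguish one unary predicate $\lab$, the label to be inferred, and write its truth values as a vector $\sigma\in\{-1,1\}^n$. Let $W(\sigma)$ be the total weight of the worlds that agree with $e$, $u$ and $\sigma$. \emph{Noise} is a symmetric real $n\times n$ matrix $J$ together with a vector $h$. It multiplies the weight of every world by $\exp(\frac12\sigma^\trans J\sigma+h^\trans\sigma)$, so that the partition function becomes
\begin{equation}\label{eq:Z}
Z=\sum_{\sigma}W(\sigma)\exp\left(\tfrac12\sigma^\trans J\sigma+h^\trans\sigma\right).
\end{equation}
When $Z>0$, we write $\Pr(q\mid e,u)$ for the resulting probability of a ground atom $q$. The \emph{width} of the noise is $\lambda_{\max}(J)-\lambda_{\min}(J)$. This is the natural norm, because adding a multiple of the identity to $J$ leaves the distribution unchanged. The vector $h$ is unrestricted.

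\begin{example}\label{ex:peer}
The peer-to-peer MLN of~\citep{vdbdarwiche13} has the formula
\[
w\quad \lab(X)\land\link(X,Y)\Rightarrow\lab(Y).
\]
Let $\mathbf P$ be the true matrix of $\link$, let $\mathbf P'$ approximate it, and put $\mathbf E=\mathbf P-\mathbf P'$. The number of violated groundings is $\frac14\sum_{x,y}\mathbf P_{xy}(1+\sigma_x)(1-\sigma_y)$. Hence conditioning on $\mathbf P$ is the same as conditioning on $\mathbf P'$ under the noise
\[
J=\tfrac w4(\mathbf E+\mathbf E^\trans),\qquad h=\tfrac w4(\mathbf E^\trans-\mathbf E)\mathbf 1 .
\]
Its width is at most $|w|\,\|\mathbf E\|$, where $\|\cdot\|$ is the spectral norm.
\end{example}

Over-symmetric approximation amounts to dropping the noise. This can be fatal, no matter how weak the noise is.

\begin{example}\label{ex:flip}
Fix any $w>0$ and consider the MLN
\[
w\quad\link(X,Y)\land\lab(X)\land\lab(Y),\qquad
w\quad\neg\lab(X)\land\neg\lab(Y),\qquad
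\tfrac w2\quad\lab(X).
\]
Let $\mathbf P$ have exactly one zero in each row and column, and let $\mathbf P'$ be the all-ones matrix. Under either matrix, a labeling at distance $j\le n/2$ from a constant labeling has a log-weight that is smaller by at least $wj(n-3)$. There are at most $2n^j$ of these, so the two constant labelings carry almost all probability. The all-false one has log-weight $wn^2$. The all-true one has log-weight $wn^2+wn/2$ under $\mathbf P'$, and $wn^2-wn/2$ under $\mathbf P$. Thus the probability of $\lab(a)$ tends to $1$ under the approximation and to $0$ under the true evidence. Yet only a fraction $1/n$ of the literals is wrong, and the noise has width at most $w$.
\end{example}

\section{Symmetry of Binary Evidence}\label{s:sym}

A class $\C$ of binary evidence is \emph{hereditary} if it is closed under renaming and deleting objects. This holds for classes defined by a bound on rank, treewidth or degree. We always assume that $\C$ has members of every size.

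\subsection{The Symmetry Exponent}

Let $\Aut(e)$ be the group of permutations of the objects that preserve $e$, and let $\C_n$ be the set of members of $\C$ with $n$ objects. The \emph{symmetry exponent} of $\C$ is
\[
\alpha(\C)=\liminf_{n\to\infty}\ \min_{e\in\C_n}\ \frac{\ln|\Aut(e)|}{\ln n!}.
\]

\begin{example}
Matrices of Boolean rank at most $\rho$ have $\alpha=1$, because their objects fall into at most $4^\rho$ sets of interchangeable ones. Matchings have $\alpha=1/2$, with the minimum attained by permuting the $n/2$ edges of a perfect matching. Forests and linear orders have $\alpha=0$, since a path has two automorphisms and an order has one. Equivalence relations have $\alpha=0$ too, since blocks of size $s$ show that $\alpha\le1/s$ for every $s$.
\end{example}

\subsection{Decompositions and Ties}

We now relate $\alpha$ to two structural properties. The first will give an algorithm and the second a reduction.

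The \emph{color} $c(x,y)$ of a pair of objects lists the truth values of $\mathrm p(x,y)$ and $\mathrm p(y,x)$ for all observed predicates $\mathrm p$. Hence $c(x,y)$ and $c(y,x)$ determine each other. Let $K$ be the number of possible colors. An \emph{$(r,s)$-decomposition} of $e$ consists of two partitions of the objects, one into at most $r$ \emph{classes} and one into \emph{groups} of size at most $s$. Whenever $x$ and $y$ lie in different groups, $c(x,y)$ must depend only on the classes of $x$ and $y$.

We say that $\C$ \emph{ties $s$ objects} if there is a $\mathrm C^2$ sentence $\Phi$ with the following property. For every even $m$ one can construct, in time polynomial in $m$, evidence $e\in\C_{ms}$, unary evidence $u$, and a partition of the objects into $m$ \emph{tied sets} of size $s$. A labeling $\sigma$ extends to exactly one world satisfying $\Phi\land e\land u$ if it is constant on every tied set, and to none otherwise. Every hereditary class ties one object. (For constructibility, see the last paragraph of the next proof.)

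The following lemma is a version of the structure theory behind the jumps in the growth rates of hereditary classes~\citep{bbw00,bbw05,lt22}. We prove it directly, because we need both the algorithm and the sentences. The first case uses the unavoidable submatrices of~\citep{ding96}, and defines a successor from an order, as is also done in~\citep{toth23}.

\begin{lemma}\label{lem:structure}
If a hereditary class $\C$ does not tie $s+1$ objects, then there are a constant $r$ and a polynomial-time algorithm that finds an $(r,s)$-decomposition of every $e\in\C$.
\end{lemma}

\begin{proof}
Put $t=s+1$. The \emph{row} of $x$ is the vector $(c(x,y))_y$, and the \emph{distance} between two objects is the Hamming distance between their rows. We postpone the constructibility of ties to the end.

\emph{Case 1: for every $k$, some member has $k$ objects at pairwise distance at least $k$.} We show that $\C$ ties $t$ objects, so this case cannot occur.

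Let $M$ be large, and choose a set $A_1$ of $M$ objects at pairwise distance greater than $M+tK^M$. The \emph{pattern} of an object $y\notin A_1$ is the map $x\mapsto c(x,y)$ on $A_1$. Call a pattern \emph{popular} if at least $t$ objects have it. At most $tK^M$ objects have unpopular patterns, so any two objects of $A_1$ are distinguished by a popular one.

While $|A_i|\ge2$, choose a popular pattern $b_i$ that is not constant on $A_i$. Let $\omega_i$ be its most frequent color on $A_i$, put $A_{i+1}=\{x\in A_i:b_i(x)=\omega_i\}$, and pick $a_i\in A_i\setminus A_{i+1}$. This runs for at least $\lfloor\log_KM\rfloor$ steps. We have $b_j(a_j)\ne\omega_j$, and $b_j(a_i)=\omega_j$ for $i>j$. By Ramsey's theorem, there is a subsequence, whose length is unbounded as $M$ grows, on which all $\omega_j$ equal one color $\omega$, and $b_j(a_i)=\omega$ holds either for all $i<j$ or for none. Let $\varphi(X,Y)$ be the quantifier-free formula stating that $c(X,Y)\neq\omega$. For objects $y$ with pattern $b_j$, one of the following holds throughout.

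\emph{Stars: $\varphi(a_i,y)$ holds exactly when $i=j$.} Keep $a_1,\dots,a_m$ and $t-1$ objects with each of the patterns $b_1,\dots,b_m$. Mark the $a_i$ by unary evidence on a new predicate $\operatorname{center}$. The required sentence is
\[
\forall X\,\forall Y\ \ \operatorname{center}(X)\land\neg\operatorname{center}(Y)\land\varphi(X,Y)\Rightarrow(\lab(X)\Leftrightarrow\lab(Y)).
\]

\emph{Order: $\varphi(a_i,y)$ holds exactly when $i\le j$.} Put $\ell=mt/2$. Keep $a_1,\dots,a_\ell$ and one object $y_j$ with pattern $b_j$ for each $j\le\ell$. Using unary evidence and $\exists^{=1}$, we require of two new binary predicates that
\begin{itemize}
\item $\mathrm f_1$ is a bijection from $\{a_1,\dots,a_\ell\}$ to $\{y_1,\dots,y_\ell\}$ contained in $\varphi$, and
\item $\mathrm f_2$ is a bijection from $\{a_2,\dots,a_\ell\}$ to $\{y_1,\dots,y_{\ell-1}\}$ contained in $\neg\varphi$.
\end{itemize}
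The only solutions are $\mathrm f_1=\{(a_i,y_i)\}$ and $\mathrm f_2=\{(a_{i+1},y_i)\}$. Together they form the path $a_1,y_1,a_2,y_2,\dots$. Cut it into $m$ segments of $t$ objects, and mark every other segment by unary evidence. Finally, require equal labels at the two ends of every $\mathrm f_1$- or $\mathrm f_2$-edge whose ends agree on this mark. The segments are the tied sets.

\emph{Case 2: for some $k$, no member has $k$ objects at pairwise distance at least $k$.} Given $e$, greedily choose a maximal set of \emph{centers} $z_1,z_2,\dots$ at pairwise distance at least $k$. There are fewer than $k$ of them, and every object $x$ has a center $z(x)$ at distance less than $k$. Let the class of $y$ consist of the index of $z(y)$ and the list of colors $c(z_j,y)$. There are at most $kK^k$ classes, and $c(z(x),y)$ is determined by the classes of $x$ and $y$.

Write $x\to y$ if $c(x,y)\ne c(z(x),y)$. Every out-degree is less than $k$. Suppose that the class of $y$ contains $k$ distinct objects $y_1,\dots,y_k$. If $x\to y$, then $x\not\to y_i$ for some $i$, and so
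\[
c(x,y)\ne c(z(x),y)=c(z(x),y_i)=c(x,y_i).
\]
Thus the rows of $y$ and $y_i$ differ at $x$. These two objects share a center, so their distance is less than $2k$. It follows that the in-degree of $y$ is less than $2k^2$.

Let $S_0$ be the union of the classes with fewer than $k$ objects. Let $H$ be the undirected graph on the other objects that joins distinct $x,y$ when $x\to y$ or $y\to x$. Its degrees are less than $3k^2$. Greedily pick disjoint connected sets of $t$ vertices of $H$, with no edges between them, until no more can be picked.

Suppose that the number of picked sets is unbounded over $\C$. Keep $m$ of them, delete all other objects, and record the original classes as unary evidence. The relation $\to$ is then defined by a fixed quantifier-free formula. Requiring equal labels along it ties $t$ objects, contrary to our assumption.

Hence the set $S$ that consists of $S_0$, the picked sets and their neighbors in $H$ has bounded size. By maximality, all components of $H-S$ have at most $s$ vertices. Take these components and the singletons of $S$ as groups. Give each object of $S$ its own class, and refine the other classes by the colors of their objects towards $S$. For $x,y\notin S$ in different groups, $c(x,y)=c(z(x),y)$ is determined by the classes. If $x$ or $y$ is in $S$, the refinement determines $c(x,y)$. This is an $(r,s)$-decomposition with bounded $r$, found in polynomial time.

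\emph{Constructibility.} In each construction of ties, the retained objects form a sequence of tuples of fixed length: stars, pairs $(a_i,y_i)$, or picked sets. Passing to a subsequence preserves the properties that we used. By Ramsey's theorem, we may assume that all tuples have the same internal colors (and classes, in Case~2), and that the colors between the $i$th and $j$th tuple are the same for all $i<j$. There are finitely many such templates, and finitely many choices of $\omega$ and of the alternative in Case~1. One combination occurs with arbitrarily long sequences, and therefore with every length, since $\C$ is hereditary. From this fixed template, $e$ and $u$ can be written down in polynomial time. Tuples of length one give the same conclusion for ties of one object.
\end{proof}

Let $s(\C)$ be the supremum of all $s$ such that $\C$ ties $s$ objects.

\begin{lemma}\label{lem:alpha}
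For every hereditary class, $\alpha(\C)=1/s(\C)$, where $1/\infty=0$.
\end{lemma}

\begin{proof}
Suppose that $\C$ ties $s$ objects, and take the corresponding $e$ and $u$ on $n=ms$ objects. The automorphisms of $e$ that preserve $u$ form a subgroup of index $2^{O(n)}$, since there are only that many choices of unary evidence. They preserve the set of feasible labelings, and hence permute the tied sets. Therefore $|\Aut(e)|\le2^{O(n)}\,m!\,(s!)^m=(n!)^{1/s+o(1)}$, and $\alpha(\C)\le1/s$.

Conversely, suppose that $s=s(\C)$ is finite, and take the $(r,s)$-decomposition of Lemma~\ref{lem:structure}. Order the objects within each group. The \emph{type} of a group lists the classes of its objects and all colors among them, including those of the form $c(x,x)$. The number $T$ of types is bounded, and exchanging two groups of the same type is an automorphism. There are at least $n/s$ groups, so $|\Aut(e)|\ge\lceil n/s\rceil!\,/\,T^n=(n!)^{1/s-o(1)}$.
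\end{proof}

\section{Complexity of Noisy Evidence}\label{s:main}

We say that $\C$ \emph{tolerates noise $\gamma$} if, for every model $\Delta$, there is an FPRAS for $\Pr(q\mid e,u)$. Its input is evidence $e\in\C$, unary evidence $u$, noise $(J,h)$ of width at most $\gamma$, and a ground atom $q$.

Without noise, the following is known. The \emph{Gaifman graph} of $e$ joins two objects when some true evidence atom contains both.

\begin{theorem}[{\citet[Theorem~3.2]{kula25}}]\label{thm:kula}
For every model, the total weight of the worlds that agree with $e$ and $u$ can be computed in polynomial time, provided that the Gaifman graph of $e$ has bounded treewidth.
\end{theorem}

With noise, the relevant parameter is a different one. This is our main result.

\begin{theorem}\label{thm:main}
Let $\C$ be a hereditary class of binary evidence, and let $\gamma>0$.
\begin{enumerate}
\item[(a)] If $\gamma\le\alpha(\C)$, then $\C$ tolerates noise $\gamma$.
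\item[(b)] If $\gamma>\alpha(\C)$, then $\C$ does not tolerate noise $\gamma$, unless $\mathrm{NP}=\mathrm{RP}$.
\end{enumerate}
\end{theorem}

Both directions come from one observation. The labels of $s$ objects can fluctuate together with variance up to $s$, which amplifies the noise by a factor $s$. Part~(a) shows that an arbitrary symmetric interaction between the groups causes no further amplification.

\subsection{Inference up to the Threshold}

Suppose that $0<\gamma\le\alpha(\C)$. By Lemmas~\ref{lem:structure} and~\ref{lem:alpha}, $s=s(\C)$ is finite, $\gamma\le1/s$, and we can compute an $(r,s)$-decomposition of $e$. Refine its classes by the unary evidence, and define the types of groups as in the proof of Lemma~\ref{lem:alpha}.

It suffices to approximate $Z$, because $\Pr(q\mid e,u)$ is a ratio of two such sums. A unary query can be added to $u$. For a binary query $\mathrm q(a,b)$, mark $a$ and $b$ by two new unary predicates, and add a sentence stating that $\mathrm q$ holds for the marked pair.

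\paragraph{Separating the symmetric part.}
The \emph{state} of a group is the restriction of $\sigma$ to it. Let $N_{\tau,a}(\sigma)$ be the number of groups of type $\tau$ in state $a$. The number $Q$ of pairs $(\tau,a)$ is bounded by a constant. Exchanging groups of the same type preserves $e$ and $u$, so $W(\sigma)=g(N(\sigma))$ for some function $g\ge0$.

Each value of $g$ is computable in polynomial time. To see this, record the classes and a representative labeling as unary evidence. Define each observed predicate $\mathrm p$ inside the model, as the exclusive or of a new observed predicate $\mathrm p'$ and the default value prescribed by the classes. This uses one of finitely many two-variable sentences. True atoms of $\mathrm p'$ occur only within groups, so Theorem~\ref{thm:kula} applies. Equation~\ref{eq:Z} becomes
\[
Z=\sum_\kappa g(\kappa)\,Z_\kappa,\qquad
Z_\kappa=\sum_{\sigma:\,N(\sigma)=\kappa}\exp\left(\tfrac12\sigma^\trans J\sigma+h^\trans\sigma\right).
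\]
This sum has at most $(n+1)^Q$ terms, all nonnegative. It remains to approximate $Z_\kappa$ for each attainable count vector $\kappa$.

\paragraph{From binary noise to unary evidence.}
Adding a multiple of the identity to $J$ multiplies $Z_\kappa$ by a known factor. We may therefore assume that $0\preceq J\preceq\frac1sI$. Put $L=J^{1/2}$. For a standard Gaussian vector $z\in\mathbb R^n$ we have $\exp(\frac12\sigma^\trans J\sigma)=\mathbb E\exp((Lz)^\trans\sigma)$. Hence
\begin{equation}\label{eq:gauss}
Z_\kappa=(2\pi)^{-n/2}\int e^{-|z|^2/2}\;Y(h+Lz)\,dz,
\qquad
Y(\theta)=\sum_{\sigma:\,N(\sigma)=\kappa}e^{\theta^\trans\sigma}.
\end{equation}
Here $Y(\theta)$ is a partition function with soft unary evidence $\theta$. Dynamic programming over the groups, keeping track of partial counts, computes it in polynomial time.

Fixing the counts introduces correlations, and these may destroy the log-concavity of the integrand. We therefore replace $Y$ by a relaxation in which the counts hold only in expectation. Let $\tau(i)$ be the type of group $i$, and let $\theta_i$ be the restriction of $\theta$ to it. With one multiplier $\lambda_{\tau,a}$ for each $\kappa_{\tau,a}>0$, define
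\[
A_\lambda(\theta)=\sum_i\ln\sum_{a:\,\kappa_{\tau(i),a}>0}\exp\left(\theta_i^\trans a+\lambda_{\tau(i),a}\right)-\sum_{\tau,a}\lambda_{\tau,a}\kappa_{\tau,a},
\qquad
\Psi(\theta)=\min_\lambda A_\lambda(\theta).
\]
The function $A_\lambda$ is convex in $\lambda$, and is unchanged when a constant is added to all multipliers of one type. Moreover,
\[
A_\lambda(\theta)\ge\sum_{\tau,a}\kappa_{\tau,a}\big(\max_{a'}\lambda_{\tau,a'}-\lambda_{\tau,a}\big)-\|\theta\|_1
\qquad\text{and}\qquad A_0(\theta)\le\|\theta\|_1+n .
\]
So the minimum is attained in a box of side $2\|\theta\|_1+n$, and convex minimization computes $\Psi(\theta)$ to any precision in polynomial time.

The first lemma says that the relaxation loses only a polynomial factor, for every $\theta$. It is an instance of the capacity bounds of~\citep{gurvits15}. We use the van der Waerden inequality, by which a doubly stochastic $G\times G$ matrix has permanent at least $G!/G^G$~\citep{egorychev81,falikman81}.

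\begin{lemma}\label{lem:capacity}
For all $\theta$, we have $(n+1)^{-Q}\le Y(\theta)\,e^{-\Psi(\theta)}\le1$.
\end{lemma}

\begin{proof}
Take a minimizing $\lambda$. Let $\nu$ be the distribution under which the groups are independent, with $\nu_i(a)\propto\exp(\theta_i^\trans a+\lambda_{\tau(i),a})$ on the states with positive count. Then $Y(\theta)e^{-\Psi(\theta)}=\nu(N=\kappa)$, which gives the upper bound.

This probability factorizes over the types. Consider one type, with $G$ groups and positive counts $\kappa_a$, and let $p$ be its factor. Stationarity in $\lambda$ gives $\sum_i\nu_i(a)=\kappa_a$. Form the $G\times G$ matrix that has one row per group and, for each $a$, has $\kappa_a$ copies of the column $(\nu_i(a)/\kappa_a)_i$. It is doubly stochastic, and its permanent is $p\prod_a\kappa_a!/\kappa_a^{\kappa_a}$. Therefore
\[
p\ \ge\ \frac{G!}{\prod_a\kappa_a!}\prod_a\left(\frac{\kappa_a}{G}\right)^{\kappa_a}.
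\]
The right side is the probability of the most likely outcome of a multinomial distribution. If the type has $Q_\tau$ states, there are at most $(n+1)^{Q_\tau}$ outcomes, so $p\ge(n+1)^{-Q_\tau}$. Multiplying over the types completes the proof.
\end{proof}

The second lemma says that the relaxation restores log-concavity. This is where the threshold $1/s$ enters.

\begin{lemma}\label{lem:convex}
The function $F(z)=\frac12|z|^2-\Psi(h+Lz)$ is convex. On the cube $[-R,R]^n$ it is $(R+1)\sqrt n$-Lipschitz.
\end{lemma}

\begin{proof}
Fix $\lambda$. The Hessian of $A_\lambda$ in $\theta$ is block diagonal. Each block is the covariance matrix of a random vector $a$ with at most $s$ entries, all $\pm1$. Since $\operatorname{Var}(v^\trans a)\le\mathbb E(v^\trans a)^2\le s|v|^2$, this Hessian is at most $sI$. So $z\mapsto\frac12|z|^2-A_\lambda(h+Lz)$ has Hessian at least $I-sJ\succeq0$. The function $F$ is the maximum of these convex functions over $\lambda$, and hence is convex.

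The gradient of $A_\lambda$ in $\theta$ lies in $[-1,1]^n$, so $\Psi$ is $\sqrt n$-Lipschitz. The Lipschitz bound for $F$ follows from $\|L\|\le1$.
\end{proof}

\begin{lemma}[\citet{ak91}]\label{lem:ak}
Let $F$ be convex and $\Lambda$-Lipschitz on $[-R,R]^n$, and given by an evaluation oracle. In randomized time polynomial in $n$, $R$, $\Lambda$ and $1/\delta$, one can estimate $\int e^{-F}$ within a factor $1\pm\delta$, and sample from the density proportional to $e^{-F}$ within total variation distance $\delta$.
\end{lemma}

Their algorithm allows small deviations from convexity. It is therefore enough to compute $L$, $\Psi$ and $Y$ in floating point, to polynomially many bits.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The integrand of Equation~\ref{eq:gauss} is a positive combination of Gaussian densities with identity covariance and means $L\sigma$, where $|L\sigma|\le\sqrt n$. Restricting it to the cube $[-R,R]^n$ with $R=\sqrt n+\sqrt{2\ln(2n/\varepsilon)}$ thus loses at most a fraction $\varepsilon$ of $Z_\kappa$. The restricted integral equals
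\[
(2\pi)^{-n/2}\left(\int_{[-R,R]^n}e^{-F(z)}\,dz\right)\cdot\mathbb E\left[Y(h+Lz)\,e^{-\Psi(h+Lz)}\right],
\]
where the expectation is under the density proportional to $e^{-F}$ on the cube. Lemmas~\ref{lem:convex} and~\ref{lem:ak} approximate the integral in parentheses. By Lemma~\ref{lem:capacity}, the quantity in the expectation lies in $[(n+1)^{-Q},1]$. Its mean can be estimated with relative error $O(\varepsilon)$ from $O((n+1)^Q/\varepsilon^2)$ samples, each drawn within total variation distance $\varepsilon(n+1)^{-Q}$. We amplify the success probability, sum over $\kappa$, and rescale $\varepsilon$.
\end{proof}

\subsection{Hardness beyond the Threshold}

For $s=1$, the reduction below is a variant of the one in~\citep{gkk24}, which encodes maximum cut in weakly coupled mean-field clusters. Ties lower the width at which such clusters become bistable.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
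Since $\gamma>\alpha(\C)$, Lemma~\ref{lem:alpha} gives an $s$ with $s\gamma>1$ such that $\C$ ties $s$ objects. Let $\Delta$ be the corresponding sentence $\Phi$, with all weights equal to $1$. Fix a rational $b$ with $1/s<b<\gamma$.

An FPRAS for marginals gives a factor-$2$ approximation of $Z$. Indeed, we can set the tied sets to true one at a time and multiply the conditional probabilities. This estimates the probability of the all-true labeling, whose weight is known.

Consider a graph with $V$ vertices, $D$ edges, adjacency matrix $B$ and maximum cut $C^*$. We may assume that $V$ is large. Put $\eta=V^{-4}$ and $M=2V^6$. Construct evidence with $MV$ tied sets, and assign $M$ of them to each vertex. For objects $x$ and $y$ assigned to vertices $v$ and $v'$, let
\[
J_{xy}=\frac{(bI-\eta B)_{vv'}}{sM},\qquad h=0 .
\]
The eigenvalues of $J$ are $0$ and those of $bI-\eta B$. Since $\|\eta B\|\le V^{-3}$, they lie in $[0,\gamma]$.

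Let $\mu_v\in[-1,1]$ be the average label of the objects assigned to $v$, and let $\mathrm H(x)$ be the entropy of a $\pm1$ variable with mean $x$. The number of feasible labelings with given attainable averages is $\exp(M\sum_v\mathrm H(\mu_v)-O(V\ln M))$. Their total weight is therefore $\exp(M\,\Gamma(\mu)-O(V\ln M))$, where
\[
\Gamma(\mu)=\sum_v\phi(\mu_v)-s\eta\sum_{\text{edges }vv'}\mu_v\mu_{v'},
\qquad\phi(x)=\tfrac{sb}2x^2+\mathrm H(x).
\]
The derivative $\phi'(x)=sbx-\operatorname{artanh}x$ is strictly concave on $[0,1)$, vanishes at $0$, and has positive slope there because $sb>1$. So the even function $\phi$ has exactly two maximizers $\pm\mu^*$, with $0<\mu^*<1$ and $\phi''(\mu^*)<0$. By compactness, there is a constant $c>0$ with $\phi(x)\le\phi(\mu^*)-c(|x|-\mu^*)^2$ on $[-1,1]$.

Put $\Gamma^*=V\phi(\mu^*)+s\eta(\mu^*)^2(2C^*-D)$. This is the value of $\Gamma$ when $\mu_v=\pm\mu^*$ according to a maximum cut. Rounding that point to attainable averages changes $\Gamma$ by $O(V/M)$. For arbitrary $\mu$, put $\delta_v=\big||\mu_v|-\mu^*\big|$. Moving each $\mu_v$ to the nearer of $\pm\mu^*$ changes $\mu_v\mu_{v'}$ by at most $\delta_v+\delta_{v'}$. Hence
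\[
\Gamma(\mu)\le\Gamma^*+\sum_v\left(s\eta V\delta_v-c\delta_v^2\right)\le\Gamma^*+\frac{s^2\eta^2V^3}{4c}.
\]
There are at most $(M+1)^V$ attainable vectors $\mu$, so
\[
\frac{\ln Z}{M}=\Gamma^*+O\left(\eta^2V^3+\frac{V\ln M}{M}\right)=\Gamma^*+o(\eta).
\]
Consecutive values of $C^*$ change $\Gamma^*$ by $2s(\mu^*)^2\eta$, and the constants $\mu^*$ and $\phi(\mu^*)$ can be computed to any precision. A factor-$2$ approximation of $Z$ therefore determines $C^*$. This puts NP in BPP, which implies $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

The same proofs cover noise that acts jointly on $k$ unary predicates, for which the threshold is $\alpha(\C)/k$. In part~(a), a group then carries at most $ks$ labels. In part~(b), the model also requires the $k$ labels of each object to agree.

\section{Over-Symmetric Approximation with Guarantees}

Theorem~\ref{thm:main} tells us which approximations of the evidence can be corrected. We first translate it back into Boolean rank.

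\begin{corollary}\label{cor:rank}
Assume $\mathrm{NP}\ne\mathrm{RP}$, and let $\C$ be hereditary.
\begin{enumerate}
\item[(a)] $\C$ tolerates noise $1$, which is the most that any class tolerates, if and only if its matrices have bounded Boolean rank after changing diagonal entries.
\item[(b)] $\C$ tolerates some positive noise if and only if its matrices have bounded Boolean rank after changing entries within disjoint groups of objects of bounded size.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemmas~\ref{lem:structure} and~\ref{lem:alpha}, $\alpha(\C)\ge1/s$ implies that all members have $(r,s)$-decompositions with bounded $r$. The counting argument in Lemma~\ref{lem:alpha} gives the converse. Outside the groups, such a decomposition describes matrices with at most $r$ distinct rows, which have Boolean rank at most $r$. Conversely, a factorization $\mathbf Q\mathbf R^\trans$ of rank $\rho$ gives at most $4^\rho$ classes, according to the rows of $\mathbf Q$ and $\mathbf R$. Now apply Theorem~\ref{thm:main}.
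\end{proof}

Low-rank factorization is thus, up to bounded groups, the only hereditary form of approximation that can be corrected for all models. For the peer-to-peer formula, Example~\ref{ex:peer} and Theorem~\ref{thm:main}(a) give an explicit guarantee.

\begin{corollary}\label{cor:bmf}
Add the formula of Example~\ref{ex:peer}, with weight $w$, to any model that does not mention $\link$ and whose binary evidence has bounded Boolean rank. Suppose that we are given a matrix $\mathbf P'$ of bounded Boolean rank with $|w|\,\|\mathbf P-\mathbf P'\|\le1$. Then the posterior marginals under the true evidence $\mathbf P$ have an FPRAS.
\end{corollary}

If each row and column contains at most $d$ incorrect literals, then $\|\mathbf P-\mathbf P'\|\le d$, and $|w|\le1/d$ suffices. The formula may still have total influence of order $n$ on each label. The same calculation handles Example~\ref{ex:flip} for all $w\le1$. The corollary also suggests an objective for the factorization. The guarantee depends on the spectral norm of the error, not on the number of incorrect literals.

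Finally, the noise in the proof of Theorem~\ref{thm:main}(b) is dense, in order to reach the exact threshold. When $\alpha=0$, much simpler noise is already enough.

\begin{corollary}\label{cor:fragile}
Let $\C$ be hereditary with $\alpha(\C)=0$, and let $w>0$. Unless $\mathrm{NP}=\mathrm{RP}$, some model has no FPRAS for marginals given evidence in $\C$ when the noise is the single formula
\[
w\quad\link(X,Y)\land(\lab(X)\Leftrightarrow\neg\lab(Y)),
\]
where $\link$ is an additional observed relation in which each object occurs at most once.
\end{corollary}

\begin{proof}
Maximum cut on cubic graphs is NP-hard to approximate within some constant factor greater than $1$~\citep{alimonti00}. Let $d$ be a large constant. By Lemma~\ref{lem:alpha}, $\C$ ties $s$ objects for some $s\ge3d$. Given a cubic graph on $V$ vertices, take one tied set per vertex and $d$ links per edge, all links being disjoint. Then
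\[
wd\,C^*\le\ln Z\le wd\,C^*+V\ln2,\qquad\text{and}\qquad C^*\ge 3V/4 .
\]
A factor-$2$ approximation of $Z$, obtained from marginals as before, therefore approximates $C^*$ within a factor $1+O(1/(wd))$.
\end{proof}

This applies to disjoint unions of paths, which have treewidth one. The tractability in Theorem~\ref{thm:kula} therefore does not survive weak noise, while the tractability of bounded Boolean rank does.

\section{Conclusions}

We determined the noise tolerance of every hereditary class of binary evidence. It equals the symmetry exponent of the class, which is either $0$ or the reciprocal of an integer. The algorithm that attains this threshold corrects a low-rank approximation of the evidence in polynomial time. The lower bound shows that tractable but asymmetric evidence cannot take the place of such an approximation.

Several questions remain. Our hardness proof uses counting quantifiers only in the order case of Lemma~\ref{lem:structure}. In all other cases, the hard model is a single quantifier-free constraint. We do not know whether linear orders tolerate noise when only quantifier-free two-variable MLNs are allowed. We also do not know the threshold for noise that involves three or more labels at once, or unobserved binary atoms. Finally, the degree of our polynomial grows with the number of group types, and we have not evaluated the algorithm empirically. A practical version would have to sample the count vectors instead of enumerating them.

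\small
\begin{thebibliography}{99}

\bibitem[Van den Broeck(2011)]{vdb11}
G.~Van den Broeck. On the completeness of first-order knowledge compilation for lifted probabilistic inference. In \emph{NIPS}, 2011.

\bibitem[Ku\v{z}elka(2021)]{kuzelka21}
O.~Ku\v{z}elka. Weighted first-order model counting in the two-variable fragment with counting quantifiers. \emph{JAIR}, 70, 2021.

\bibitem[Bui et~al.(2012)]{bui12}
H.~Bui, T.~Huynh, and R.~de Salvo Braz. Exact lifted inference with distinct soft evidence on every object. In \emph{AAAI}, 2012.

\bibitem[Van den Broeck and Davis(2012)]{vdbdavis12}
G.~Van den Broeck and J.~Davis. Conditioning in first-order knowledge compilation and lifted probabilistic inference. In \emph{AAAI}, 2012.

\bibitem[Van den Broeck and Darwiche(2013)]{vdbdarwiche13}
G.~Van den Broeck and A.~Darwiche. On the complexity and approximation of binary evidence in lifted inference. In \emph{NIPS}, 2013. arXiv:1311.6591.

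\bibitem[Van den Broeck and Niepert(2015)]{vdbniepert15}
G.~Van den Broeck and M.~Niepert. Lifted probabilistic inference for asymmetric graphical models. In \emph{AAAI}, 2015.

\bibitem[T\'oth and Ku\v{z}elka(2023)]{toth23}
J.~T\'oth and O.~Ku\v{z}elka. Lifted inference with linear order axiom. In \emph{AAAI}, 2023.

\bibitem[K\r{u}la et~al.(2025)]{kula25}
V.~K\r{u}la, Q.~Kuang, Y.~Wang, Y.~Wang, and O.~Ku\v{z}elka. Tractable weighted first-order model counting with bounded treewidth binary evidence. arXiv:2511.09174, 2025.

\bibitem[Niepert and Van den Broeck(2014)]{niepert14}
M.~Niepert and G.~Van den Broeck. Tractability through exchangeability: A new perspective on efficient probabilistic inference. In \emph{AAAI}, 2014.

\bibitem[Bauerschmidt and Bodineau(2019)]{bb19}
R.~Bauerschmidt and T.~Bodineau. A very simple proof of the LSI for high temperature spin systems. \emph{Journal of Functional Analysis}, 276, 2019.

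\bibitem[Eldan et~al.(2022)]{ekz22}
R.~Eldan, F.~Koehler, and O.~Zeitouni. A spectral condition for spectral gap: Fast mixing in high-temperature Ising models. \emph{Probability Theory and Related Fields}, 182, 2022.

\bibitem[Galanis et~al.(2024)]{gkk24}
A.~Galanis, A.~Kalavasis, and A.~V. Kandiros. On sampling from Ising models with spectral constraints. In \emph{APPROX/RANDOM}, 2024.

\bibitem[Koehler et~al.(2022)]{klr22}
F.~Koehler, H.~Lee, and A.~Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. In \emph{COLT}, 2022. arXiv:2202.08907.

\bibitem[Bauerschmidt et~al.(2024)]{bbd24}
R.~Bauerschmidt, T.~Bodineau, and B.~Dagallier. Kawasaki dynamics beyond the uniqueness threshold. \emph{Probability Theory and Related Fields}, 2024.

\bibitem[Anari et~al.(2024)]{akv24}
N.~Anari, F.~Koehler, and T.-D. Vuong. Trickle-down in localization schemes and applications. In \emph{STOC}, 2024.

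\bibitem[Gurvits(2015)]{gurvits15}
L.~Gurvits. Boolean matrices with prescribed row/column sums and stable homogeneous polynomials: Combinatorial and algorithmic applications. \emph{Information and Computation}, 240, 2015.

\bibitem[Balogh et~al.(2000)]{bbw00}
J.~Balogh, B.~Bollob\'as, and D.~Weinreich. The speed of hereditary properties of graphs. \emph{Journal of Combinatorial Theory B}, 79, 2000.

\bibitem[Balogh et~al.(2005)]{bbw05}
J.~Balogh, B.~Bollob\'as, and D.~Weinreich. A jump to the Bell number for hereditary graph properties. \emph{Journal of Combinatorial Theory B}, 95, 2005.

\bibitem[Laskowski and Terry(2022)]{lt22}
M.~C. Laskowski and C.~A. Terry. Jumps in speeds of hereditary properties in finite relational languages. \emph{Journal of Combinatorial Theory B}, 154, 2022.

\bibitem[Ding et~al.(1996)]{ding96}
G.~Ding, B.~Oporowski, J.~Oxley, and D.~Vertigan. Unavoidable minors of large 3-connected binary matroids. \emph{Journal of Combinatorial Theory B}, 66, 1996.

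\bibitem[Egorychev(1981)]{egorychev81}
G.~P. Egorychev. The solution of van der Waerden's problem for permanents. \emph{Advances in Mathematics}, 42, 1981.

\bibitem[Falikman(1981)]{falikman81}
D.~I. Falikman. Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. \emph{Mathematical Notes}, 29, 1981.

\bibitem[Applegate and Kannan(1991)]{ak91}
D.~Applegate and R.~Kannan. Sampling and integration of near log-concave functions. In \emph{STOC}, 1991.

\bibitem[Alimonti and Kann(2000)]{alimonti00}
P.~Alimonti and V.~Kann. Some APX-completeness results for cubic graphs. \emph{Theoretical Computer Science}, 237, 2000.

\end{thebibliography}

\end{document}
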